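# A Short Proof of the Error Bound for Banded Matrix-Variate Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Shen, Li and Gao estimate a banded matrix-variate autoregression by iterated least squares and bound the error after an iteration by the error before it. We give a short proof of this bound from one normal equation, the Cauchy–Schwarz inequality and second-moment calculations. The printed statement omits a sampling term that occurs in its own proof. We retain such a term, and show by an example that it is needed. It is dominated by the rate those authors assign to the initial estimator.

*Key words and phrases:* Banded matrices, High dimension, Iterated least squares, Matrix time series.

## 1 Introduction

Several indicators recorded for several units over time form a matrix-valued series. Chen et al. (2021) proposed a bilinear autoregression for such data and studied iterated least squares in fixed dimensions. For vector series of growing dimension, Guo et al. (2016) obtained convergence rates under banded coefficients. Jiang et al. (2024), hereafter JSLG, combined the two models. More recently, Xu et al. (2026) analysed penalized alternating least squares with Gaussian, separable noise under restricted convexity and Hessian conditions. Their estimators and assumptions differ from those considered here.

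The main result of JSLG, their Theorem 3.1, states that the squared errors after an iteration are $O_p(\eta)$, where $\eta$ is the squared Frobenius error of the estimate entering it. Theirs is the only proof we know. It works row by row and uses a Bernstein inequality for mixing sequences, an expansion of the estimated Gram matrices, maximal bounds for several cross terms, and a separate argument for the operator norm.

Three observations replace these steps. First, each term containing the error of the previous estimate can be bounded by Cauchy–Schwarz, so the dependence of that estimate on the data is harmless. Second, the Frobenius error involves a sum of squared scores, whose mean is easy to bound, and not their maximum. Third, the Kronecker-product condition A8 of JSLG is needed only to compare the two dimensions.

The split of the error into a plug-in part and a noise part is taken from JSLG. Treating each band as a small regression goes back to Guo et al. (2016). Testing an optimality condition against the estimation error is a standard device (Bühlmann and van de Geer, 2011, Chapter 6), which JSLG use for their Lasso estimator. Xu et al. (2026) weight the two errors by the dimensions much as we do.

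One correction is necessary. JSLG derive a bound of the form $O_p(\eta+\text{sampling term})$ and then discard the second term. If $\eta$ is the realized error, the resulting statement is false in general. We prove the bound with a sampling term, and obtain $O_p(\eta)$ whenever $\eta$ dominates that term, as JSLG take it to do.

Section 2 describes the estimator, Section 3 states the results, Section 4 proves them, and Section 5 concludes. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms. Positive constants $c,C$ may change between lines and do not depend on the sample size or the dimensions. For random $Z\ge0$, the notation $X=O_p(Z)$ means that $|X|\le MZ$ with probability tending to one, for some $M=O_p(1)$.

## 2 Model and Methodology

We observe $p_1\times p_2$ matrices $Y_1,\dots,Y_{T+1}$ from the stationary causal solution of
$$Y_{t+1}=AY_tB'+E_{t+1}.\tag{2.1}$$
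The dimensions may grow with $T$, and $p=\max(p_1,p_2)$. Let $\mathcal A$ be the space of $p_1\times p_1$ matrices whose $(j,r)$ entry vanishes for $|j-r|>k_1$. Define $\mathcal B$ likewise with $p_2$ and $k_2$. We assume $A\in\mathcal A$ and $B\in\mathcal B$. As in JSLG's theorem, the bandwidths $k_1,k_2$ are fixed and known.

For sequences $U=(U_t)_{t=1}^T$ and $V=(V_t)_{t=1}^T$ of matrices, put
$$\langle U,V\rangle_T=\frac1T\sum_{t=1}^T\operatorname{tr}(U_t'V_t),\qquad \|U\|_T^2=\langle U,U\rangle_T .$$
With $Y=(Y_t)$, $Y_+=(Y_{t+1})$ and $E=(E_{t+1})$, the model reads $Y_+=AYB'+E$. Starting from $\widehat B^{(0)}$, the algorithm computes, for $i\ge1$,
$$\widehat A^{(i)}\in\arg\min_{D\in\mathcal A}\|Y_+-DY\widehat B^{(i-1)\prime}\|_T,\qquad 
\widehat B^{(i)}\in\arg\min_{G\in\mathcal B}\|Y_+-\widehat A^{(i)}YG'\|_T.\tag{2.2}$$
These problems separate into the row regressions of JSLG. Their $\widehat B^{(0)}$ is the unrestricted least-squares estimator, so it need not be banded.

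To identify the scale, the Frobenius norm of $A$ or of $B$ is prescribed. The corresponding estimate may then be *rescaled*, that is, replaced by a nearest banded matrix of that norm. For a nonzero estimate this is multiplication by a positive number. Theorem 3.1 holds with or without rescaling. Reversing the sign of one iterate reverses the signs of all later ones, so we use the sign inherited from $\widehat B^{(0)}$.

## 3 Theoretical Properties

### 3.1 Regular Conditions

We keep the labels of JSLG and list only the parts of their conditions that we use.

- **A1.** The process $\operatorname{vec}(Y_t)$ has strong mixing coefficients $\alpha(k)\le\exp(-ck^{\gamma_1})$, and $\mathbb P(|y_{jl,t}|>x)\le\exp(1-x^{\gamma_2})$ for all $j,l$ and $x>0$, where $\gamma_1,\gamma_2>0$.
- **A2.** The $E_t$ are i.i.d. with mean zero, and $\mathbb P(|e_{jl,t}|>x)\le\exp(1-x^{\gamma_3})$ for all $j,l$ and $x>0$, where $\gamma_3>0$.
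- **A3.** The product of the spectral radii of $A$ and $B$ is less than one.
- **A4.** Each principal submatrix of $p_2^{-1}\mathbb E(Y_tB'BY_t')$ on at most $2k_1+1$ consecutive indices has smallest eigenvalue at least $\lambda_1>0$. The same holds for $p_1^{-1}\mathbb E(Y_t'A'AY_t)$ with $2k_2+1$ indices.
- **A6.** The entries of $A$ and $B$ are uniformly bounded.
- **A8.** $\|\mathbb E\{(AY_t)\otimes(Y_tB')\}\|_2\le\lambda_2p_2$.

The matrix in A8 is $p_1^2\times p_2^2$, so we read JSLG's $\lambda_{\max}$ as a singular value. Reading it as an eigenvalue forces $p_1=p_2$, in which case our proof does not need A8.

Conditions A1 and A2 bound every moment of the entries uniformly. Condition A6 gives $\|A\|_F^2\le Cp_1$ and $\|B\|_F^2\le Cp_2$. Applying A4 to each row of $D\in\mathcal A$ and $G\in\mathcal B$ gives
$$\mathbb E\|DY_tB'\|_F^2\ge\lambda_1p_2\|D\|_F^2,\qquad \mathbb E\|AY_tG'\|_F^2\ge\lambda_1p_1\|G\|_F^2.\tag{3.1}$$

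### 3.2 Asymptotic Properties

Let $\omega_1$ be the largest operator norm of the covariance matrix of a row of $E_t$, and let $\omega_2$ be its analogue for columns. Bounding these norms by traces gives $\omega_1\le Cp_2$ and $\omega_2\le Cp_1$. Hence
$$\nu:=\frac{\omega_1}{T}+\frac{\omega_2p_2}{p_1T}=O\Big(\frac{p_2}{T}\Big).$$

**Theorem 3.1.** *Assume A1–A4, A6 and A8. Suppose that $p_1p_2/T\to0$ and $\|\widehat B^{(0)}-B\|_F=o_p(1)$. Fix $i>1$ and let $\eta=\|\widehat B^{(i-1)}-B\|_F^2$. Then*
$$\|\widehat A^{(i)}-A\|_F^2,\quad\|\widehat B^{(i)}-B\|_F^2,\quad\|\widehat A^{(i)}-A\|_2^2,\quad\|\widehat B^{(i)}-B\|_2^2$$
*are all $O_p(\eta+\nu)$. In particular, they are $O_p(\eta)$ whenever $\nu=O_p(\eta)$.*

**Remark 3.1.** (i) The growth condition and the consistent start are already part of JSLG's setting. Their Remark 3.2(ii) takes $pp_1p_2/T\to0$ with a consistent start. In their proof, Lemma S2 assumes $\eta\to0$ and Lemma S3 assumes $p^5/T\to0$.

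(ii) JSLG reach $O_p\{\eta+p_1\log p_1/(p_2T)\}$ for $A$. They drop the second term by appeal to their Proposition 1, which amounts to treating $\eta$ as being of order $pp_1p_2/T$. On that reading $\nu=O(\eta)$, and Theorem 3.1 gives their four conclusions. Our proof yields the remainder $\omega_1p_1/(p_2T)$ for $A$, which saves the logarithm when $\omega_1$ is bounded.

The next two results are complements and are not used to prove the theorem. JSLG derive the consistency of their start assuming, among other things, that $\Sigma=\operatorname{Cov}\{\operatorname{vec}(E_t)\}$ is nonsingular. If this holds uniformly, the theorem needs no information about the start.

**Proposition 1.** *Assume A1–A4, A6, A8 and $p_1p_2/T\to0$.*

*(a) If $\lambda_{\min}(\Sigma)\ge c$ and a fixed one of the two factors is rescaled in every iteration, the conclusion of Theorem 3.1 holds for every $\widehat B^{(0)}$.*

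*(b) If $\|\widehat B^{(0)}-B\|_F=o_p(1)$, $p_2^2=O(T)$ and $\|\mathbb E(Y_t'A'AY_t)\|_2\le\lambda_2p_1$, the conclusion also holds for $i=1$.*

The last assumption in (b) is the upper bound in JSLG's A4, applied to all columns of $AY_t$. Under it, an initial squared error $O_p(pp_1p_2/T)=o_p(1)$ passes to every fixed iterate by induction.

**Proposition 2.** *(a) Let $\widetilde A$ be the banded least-squares estimator computed with the true $B$. In the setting of Theorem 3.1, the estimate $\widehat A^{(i)}$ before rescaling satisfies $\|\widehat A^{(i)}-\widetilde A\|_F^2=O_p(\eta)$.*

*(b) There are models satisfying JSLG's A1–A6 and A8, and an unrestricted least-squares start, such that with $B$ as the normalized factor $\eta=0$ for every $i$, while $\|\widehat A^{(i)}-A\|_F^2$ has exact order $p/T$ in probability.*

**Remark 3.2.** By (a), the bound $O_p(\eta)$ for $\|\widehat A^{(i)}-A\|_F^2$ before rescaling holds exactly when it holds for $\|\widetilde A-A\|_F^2$. The remainder thus reflects the error that would be made even if $B$ were known. By (b), it can be neither deleted nor replaced by $p_1\log p_1/(p_2T)$. The example has singular $\Sigma$, which the hypotheses of JSLG's Theorem 3.1 permit.

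## 4 Proofs

The only outside result needed for Theorem 3.1 is the inequality of Davydov (1968). If $X$ and $Z$ are measurable with respect to $\sigma$-fields whose strong mixing coefficient is $\alpha$, then
$$|\operatorname{Cov}(X,Z)|\le12\,\alpha^{1/2}(\mathbb EX^4)^{1/4}(\mathbb EZ^4)^{1/4}.$$
Summing over lags under A1 gives
$$\operatorname{Var}\Big\{\frac1T\sum_{t=1}^Tf(Y_t)\Big\}\le\frac CT\{\mathbb Ef(Y_1)^4\}^{1/2}.\tag{4.1}$$
Both lemmas below assume A1–A4, A6 and $p_1p_2/T\to0$. Set $\kappa=(\lambda_1/8)^{1/2}$.

**Lemma 1.** *(a) With probability tending to one, for all $D\in\mathcal A$ and $G\in\mathcal B$,*
$$\|DYG'\|_T\le C\|D\|_F\|G\|_F,\qquad\|DYB'\|_T\ge2\kappa\sqrt{p_2}\,\|D\|_F .$$
*On the same event, the first bound holds for all $p_2\times p_2$ matrices $G$ with $C\sqrt{p_2}$ in place of $C$.*

*(b) We have $\|E\|_T=O_p(\sqrt{p_1p_2})$ and*
$$s:=\sup_{D\in\mathcal A,\ \|D\|_F\le1}\langle E,DYB'\rangle_T=O_p\big(\sqrt{\omega_1p_1p_2/T}\big).$$

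*Proof.* Part (a). Let $\varepsilon$ be the largest absolute deviation of $T^{-1}\sum_ty_{ru,t}\,y_{r'u',t}$ from its mean, over $|r-r'|\le2k_1$ and $|u-u'|\le2k_2$. There are $O(p_1p_2)$ such averages, so (4.1) gives $\mathbb E\varepsilon^2\le Cp_1p_2/T\to0$.

Write $N(D)=\sum_j(\sum_r|d_{jr}|)^2$. If each row of $D$ has at most $m$ nonzero entries, then $N(D)\le m\|D\|_F^2$. The $(j,l)$ entry of $DY_tG'$ is $\sum_{r,u}d_{jr}g_{lu}y_{ru,t}$. When $\varepsilon\le1$, every $T^{-1}\sum_ty_{ru,t}^2$ is at most $C$. The triangle inequality, applied to each entry, then gives $\|DYG'\|_T^2\le CN(D)N(G)$ for arbitrary $D$ and $G$. This proves both upper bounds.

For $D\in\mathcal A$ and $G\in\mathcal B$, expanding the square of each entry produces only the averages that define $\varepsilon$. Hence
$$\big|\,\|DYG'\|_T^2-\mathbb E\|DY_tG'\|_F^2\,\big|\le\varepsilon N(D)N(G)\le C\varepsilon\|D\|_F^2\|G\|_F^2.\tag{4.2}$$
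Take $G=B$ and use (3.1) to get $\|DYB'\|_T^2\ge(\lambda_1-C\varepsilon)p_2\|D\|_F^2$. The lower bound follows.

Part (b). The first claim follows from $\mathbb E\|E\|_T^2\le Cp_1p_2$. Let $e_{j,t}'$ and $q_{r,t}'$ be the rows of $E_t$ and $Y_tB'$. Then
$$s^2=\sum_{|j-r|\le k_1}\Big(\frac1T\sum_{t=1}^Te_{j,t+1}'q_{r,t}\Big)^2.$$
Since $E_{t+1}$ is centered and independent of the past, the terms of each inner sum are martingale differences. Their second moments are at most $\omega_1\mathbb E\|q_{r,t}\|_2^2\le C\omega_1p_2$, because $B$ is banded with bounded entries. Thus $\mathbb Es^2\le C\omega_1p_1p_2/T$. □

**Lemma 2.** *Let $\widehat B$ depend on the data in any way. Put $b=\|\widehat B-B\|_F/\sqrt{p_2}$ if $\widehat B$ takes values in $\mathcal B$, and $b=\|\widehat B-B\|_F$ otherwise. Let $\widehat A$ minimize $\|Y_+-DY\widehat B'\|_T$ over $D\in\mathcal A$. If $b=o_p(1)$, then, with or without rescaling,*
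$$\frac{\|\widehat A-A\|_F}{\sqrt{p_1}}=O_p\Big(b+\sqrt{\frac{\omega_1}{p_2T}}\Big).$$

*Proof.* Let $\Delta=\widehat B-B$ and work on the event of Lemma 1(a). For every $D\in\mathcal A$ we have $\|DY\Delta'\|_T\le Cb\sqrt{p_2}\,\|D\|_F$. As soon as $Cb\le\kappa$, the triangle inequality gives
$$\|DY\widehat B'\|_T\ge\kappa\sqrt{p_2}\,\|D\|_F.\tag{4.3}$$
In particular, $\widehat A$ is unique.

Now take $D=\widehat A-A$ and $v=\|DY\widehat B'\|_T$. The least-squares residual equals $E-AY\Delta'-DY\widehat B'$ and is orthogonal to $DY\widehat B'$. By Cauchy–Schwarz,
$$\begin{aligned}v^2&=\langle E,DYB'\rangle_T+\langle E,DY\Delta'\rangle_T-\langle AY\Delta',DY\widehat B'\rangle_T\\
&\le s\|D\|_F+Cb\sqrt{p_2}\,\|E\|_T\|D\|_F+Cb\sqrt{p_2}\,\|A\|_F\,v.\end{aligned}\tag{4.4}$$
If $v=0$, then $D=0$. Otherwise bound $\|D\|_F$ on the right by (4.3), divide by $v$, and apply (4.3) again. In either case,
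$$\|\widehat A-A\|_F\le C\Big\{\frac s{p_2}+b\Big(\frac{\|E\|_T}{\sqrt{p_2}}+\|A\|_F\Big)\Big\}.\tag{4.5}$$
Lemma 1(b) and $\|A\|_F\le C\sqrt{p_1}$ give the claim. Rescaling moves $\widehat A$ by $|\|\widehat A\|_F-\|A\|_F|\le\|\widehat A-A\|_F$, so it at most doubles the error. □

**Proof of Theorem 3.1.** For $i\ge1$ put $a_i=\|\widehat A^{(i)}-A\|_F/\sqrt{p_1}$ and $b_i=\|\widehat B^{(i)}-B\|_F/\sqrt{p_2}$. Put $b_0=\|\widehat B^{(0)}-B\|_F$. Transposing (2.1) exchanges the two factors and preserves the assumptions of the lemmas. Lemma 2 and its transposed version give
$$a_i=O_p\Big(b_{i-1}+\sqrt{\frac{\omega_1}{p_2T}}\Big),\qquad b_i=O_p\Big(a_i+\sqrt{\frac{\omega_2}{p_1T}}\Big).\tag{4.6}$$
Each application is justified by induction, since $b_0=o_p(1)$ and both square roots are $O(T^{-1/2})$. For $i>1$ we have $b_{i-1}^2=\eta/p_2$, so
$$\|\widehat A^{(i)}-A\|_F^2=O_p\Big\{\frac{p_1}{p_2}\Big(\eta+\frac{\omega_1}T\Big)\Big\},\qquad\|\widehat B^{(i)}-B\|_F^2=O_p(\eta+\nu).$$

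It remains to bound $p_1/p_2$. Take the geometric mean of the inequalities (3.1) at $D=A$ and $G=B$, and then use A8:
$$\begin{aligned}\lambda_1\sqrt{p_1p_2}\,\|A\|_F\|B\|_F&\le\mathbb E\|AY_tB'\|_F^2\\
&=\operatorname{vec}(A')'\,\mathbb E\{(AY_t)\otimes(Y_tB')\}\operatorname{vec}(B)\le\lambda_2p_2\|A\|_F\|B\|_F.\end{aligned}$$
Both $A$ and $B$ are nonzero by A4, so $p_1/p_2\le(\lambda_2/\lambda_1)^2$. This proves the Frobenius bounds. The other two follow from $\|\cdot\|_2\le\|\cdot\|_F$. □

**Proof of Proposition 1.** Part (a). We have $\operatorname{Cov}\{\operatorname{vec}(Y_t)\}\succeq\Sigma\succeq cI$. By (4.2), with probability tending to one,
$$\|DYG'\|_T\ge c\|D\|_F\|G\|_F\qquad\text{for all }D\in\mathcal A,\ G\in\mathcal B.$$
The two bounds of Lemma 1(a) at $G=B$ also give $\|B\|_F\ge c\sqrt{p_2}$.

In Lemma 2, smallness of $b$ served only to obtain (4.3). For banded $\widehat B$ it is unnecessary in two cases.

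- If $\widehat B$ is rescaled, the bounds just obtained give (4.3) directly, with another constant.
- If $\widehat A$ is rescaled, the proof applies on the event $Cb\le\kappa$. Off that event $b$ is bounded below, so $\|\widehat A-A\|_F\le2\|A\|_F=O(b\sqrt{p_1})$.

For $i>1$, each half-step has a banded input, and either its input or its output is rescaled. So (4.6) holds, and the rest of the proof of Theorem 3.1 is unchanged.

Part (b). Let $\Delta=\widehat B^{(0)}-B$. Inequality (4.3) holds as before. Put $S=T^{-1}\sum_tY_t'A'AY_t$. The entries of $Y_t'A'AY_t$ have $L^4$ norm $O(p_1)$, so (4.1) gives $\mathbb E\|S-\mathbb ES\|_F^2\le Cp_1^2p_2^2/T=O(p_1^2)$. Hence
$$\|AY\Delta'\|_T^2=\operatorname{tr}(\Delta S\Delta')=O_p(p_1)\|\Delta\|_F^2.$$
The martingale average $W=T^{-1}\sum_t\operatorname{vec}(E_{t+1})\operatorname{vec}(Y_t)'$ satisfies $\mathbb E\|W\|_F^2\le Cp_1^2p_2^2/T=o(p_1p_2)$. Therefore
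$$\langle E,DY\Delta'\rangle_T=\operatorname{tr}\{W'(\Delta\otimes D)\}=O_p(\sqrt{p_1p_2})\|\Delta\|_F\|D\|_F.$$
The last two terms of (4.4) thus obey the same bounds as for banded $\Delta$. Consequently (4.6) holds at $i=1$ with $b_0$ replaced by $\|\Delta\|_F/\sqrt{p_2}$, and the conclusion follows. □

**Proof of Proposition 2.** Part (a). Given Lemma 1(a) and $Cb\le\kappa$, inequality (4.5) is deterministic. It holds for any decomposition $Y_+=AYB'+E$ with $A\in\mathcal A$. Apply it to $Y_+=\widetilde AYB'+\widetilde E$, where $\widetilde E$ is the residual of $\widetilde A$. The normal equations give $s=0$ and $\|\widetilde E\|_T\le\|E\|_T$. Lemma 2 with $\widehat B=B$ gives $\|\widetilde A\|_F=O_p(\sqrt{p_1})$. Hence $\|\widehat A^{(i)}-\widetilde A\|_F^2=O_p(p_1\eta/p_2)=O_p(\eta)$.

Part (b). Let $p_1=p_2=p=2n$, where $n$ is a power of two that is fixed or grows as slowly as we wish. Let $H_0$ be an $n\times n$ Hadamard matrix, so that its entries are $\pm1$ and $H_0H_0'=nI_n$. Set
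$$H=H_0\otimes I_2,\qquad A=\frac14I_n\otimes\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\frac14I_n\otimes\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad E_t=\xi_tH,$$
with $\xi_t$ i.i.d. standard normal. Both $A$ and $B$ commute with $H$, and $AB'=\rho I_p$ with $\rho=3/16$. Hence $Y_t=x_tH$, where $x_{t+1}=\rho x_t+\xi_{t+1}$ has variance $\sigma^2=(1-\rho^2)^{-1}$.

We check JSLG's conditions, including the parts omitted in Section 3.1.

- This Gaussian autoregression is geometrically mixing and satisfies the tail bounds with $\gamma_2=\gamma_3=1$. The average innovation variance in every row and column is $1/2$. This gives A1 and A2.
- The matrices $A$ and $B$ are symmetric with eigenvalues $1/4$ and $3/4$. They have bandwidth one, and every row has an entry of modulus $1/4$ at the edge of the band. This gives A3, A6 and the minimum-signal condition A5.
- The two matrices in A4 are $\sigma^2B^2/2$ and $\sigma^2A^2/2$. Their eigenvalues lie in $[\sigma^2/32,\,9\sigma^2/32]$, and so do those of their principal submatrices and the associated Schur complements.
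- The matrix $p^{-1}\mathbb E\{(AY_t)\otimes(Y_tB')\}=\sigma^2p^{-1}(AH)\otimes(HB)$ has all its singular values in the same interval. For $n=1$ and $H=I_2$ it is positive definite, so A8 then holds for eigenvalues as well.

Let $\widehat\rho=\sum_tx_tx_{t+1}/\sum_tx_t^2$. A pair $(D,G)$ minimizes $\sum_t\|x_{t+1}H-x_tDHG'\|_F^2$ exactly when $DHG'=\widehat\rho H$. Thus $((\widehat\rho/\rho)A,\,B)$ is an unrestricted least-squares solution whose second factor has the prescribed norm. Both factors are banded and almost surely invertible, so (2.2) leaves this pair unchanged. For every $i$, therefore,
$$\eta=0,\qquad\|\widehat A^{(i)}-A\|_F^2=\frac{5p}{16\rho^2}(\widehat\rho-\rho)^2.$$
The classical limit $\sqrt T(\widehat\rho-\rho)\Rightarrow N(0,1-\rho^2)$ for a stable Gaussian autoregression (Mann and Wald, 1943) completes the proof. □

## 5 Concluding Remarks

The error bound for banded iterated least squares follows from inequality (4.5), applied once to the model and once to its transpose. Like the original, it concerns a fixed iteration and does not assert contraction. It carries over to any consistent estimators of the bandwidths, since the iterates then agree with (2.2) with probability tending to one. JSLG's separate theorems on bandwidth selection and on the Lasso are neither used nor reproved here.
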